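# When Is the Genie-Aided Bound Tight for Non-Linear Function Computation Broadcast?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-linear function computation broadcast (NFCB), one message must let each of $K$ users recover a function of a finite i.i.d. source from its side information. The optimal rate lies between a genie-aided bound and a side-information-assisted graph entropy. We ask when block coding can close the gap $\Delta$ between these two single-letter bounds.

Call a two-user instance *balanced* if both genie orderings give the same value, as they do in every symmetric instance. For balanced instances with arbitrary sources and demands, we prove that the genie-aided bound is the optimal rate if and only if $\Delta=0$, and that this holds if and only if an explicit linear system is feasible. Otherwise the optimal rate exceeds the bound by at least $\exp(-C\Delta^{-5})$, where $C$ depends only on the alphabet sizes. An example shows that balance cannot be dropped. For every two-user instance, the same linear system decides whether the demands can be served with a vanishing rate of leakage about the other user's side information. We deduce that the two-user bound is tight for all demands exactly when the support of the side information is a forest.

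For every $K$, we also show that the regularized clique entropy of the block broadcast graph equals the genie-aided bound, which answers a question of Malak, Kumar, and Deylam Salehi, and that serving the users separately is optimal only when it meets this bound.

**Index Terms.** Computation broadcast, genie-aided bound, graph entropy, clique entropy, privacy, parallel repetition.

## I. Introduction

A server in a distributed computing system often has to deliver different results to clients that already hold parts of the data. A common broadcast can exploit both the overlap between the results and the data at the clients. Malak, Kumar, and Deylam Salehi [1] formulated this problem for $K$ users and arbitrary demands. They gave a graph-based achievable rate, clique-entropy converses, and a genie-aided converse, and they bounded the gap between their single-letter bounds in small binary models.

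Such a gap does not reveal which bound is at fault. Coding across source symbols can beat the single-letter graph scheme [1, Example 2], and Marton's related inner bound for two-receiver broadcast channels has recently been shown to be suboptimal [2]. To prove that the genie-aided bound is not attained, one must rule out codes of every blocklength.

### A. Known Instances and Related Results

*1) Index coding.* Here the genie-aided bound is the maximum acyclic induced subgraph bound. Uncoded transmission is optimal exactly when the side-information digraph is acyclic [3].

*2) Linear computation broadcast.* Sun and Jafar [4] proved the two-user genie-aided bound and showed that it is tight for linear instances. They also found two instances with the same joint entropies but different optimal rates, and concluded that extra-entropic structure matters. Linear instances with three users already require stronger converses [5].

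*3) Complementary side information.* For two users whose side information together determines the source, Ravi and Dey [6] proved tightness for compatible functions and for binary sources.

*4) Common information and parallel repetition.* Two extreme cases of our main converse follow, in qualitative form, from classical theorems. If the joint side information determines the demands, it follows from the Gács–Körner theorem [7], [8]. If each demand is independent of the other user's side information given the user's own, it is essentially Rao's concentration form [9] of Raz's parallel repetition theorem [10]. We treat the general case, in which neither assumption need hold.

### B. Contributions

All sources are finite and i.i.d.

- **A criterion for tightness.** For balanced two-user instances, the genie-aided bound is attained if and only if the single-letter scheme attains it. This is decided by a linear system, and a positive single-letter gap forces a quantitative gap at all blocklengths (Theorem 4). This identifies the extra-entropic structure that governs tightness in this class. Example 3 shows that the equivalence fails without balance.
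- **A criterion for privacy.** For every two-user instance, a vanishing rate of leakage about the other user's side information is possible only if zero leakage is possible at blocklength one (Theorems 3 and 4).
- **Tightness for all demands.** For two users, this holds exactly when the side-information graph is a forest. For $K$ users holding subsets of datasets with a strictly positive joint law, it holds exactly when the subsets are nested (Theorem 5). The demands may involve data held only by the sender.
- **Two results for every $K$.** Separate transmission is optimal only when it meets the genie-aided bound (Theorem 1). The regularized clique entropy, whose single-letter form is posed as an open problem in [1, Section IV], equals that bound (Theorem 2).

### C. Organization

Section II gives the model. Sections III and IV contain the achievability and converse arguments. Section V combines them, Section VI gives examples, and Section VII concludes.

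**Notation.** Entropies are in bits, $h$ is the binary entropy function, and $[n]=\{1,\dots,n\}$. The letter $C$ denotes positive constants that depend only on the single-letter alphabet sizes and may change from line to line.

## II. System Model

The sender observes $n$ i.i.d. copies of $Z\sim P$ on a finite set $\mathcal Z$. User $i\in[K]$ knows $S_i^n$ and wants $f_i^n$, where $S_i$ and $f_i$ are functions of $Z$. Put $T_i=(S_i,f_i)$ and $T_{\mathcal J}=(T_i)_{i\in\mathcal J}$. The optimal rate $R^*$ is the infimum of $\limsup_n H(M_n)/n$ over broadcast messages $M_n$ with vanishing block error probability.

The genie-aided bound [1, Proposition 2] and separate Slepian–Wolf coding give $R_{\rm g}\le R^*\le R_{\rm sep}$, where

$$
R_{\rm g}=\max_{\pi}\sum_{i=1}^K H\big(f_{\pi(i)}\mid S_{\pi(i)},T_{\pi(1)},\dots,T_{\pi(i-1)}\big),
\qquad
R_{\rm sep}=\sum_{i=1}^K H(f_i\mid S_i),
$$

and $\pi$ ranges over the orderings of the users.

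**Definition 1 (Admissible variable).** A finite random variable $W$, jointly distributed with $Z^n$, is *admissible at blocklength $n$* if $H(f_i^n\mid W,S_i^n)=0$ for all $i$. Let

$$
R_n=\frac1n\min_{W\text{ admissible}}\ \max_{i\in[K]} I(W;Z^n\mid S_i^n).
$$

An admissible $W$ determines a *table* for each user, that is, a map from side information to demands. Replacing $W$ by its tables does not increase any mutual information with the source, so the minimum is attained.

In the block broadcast graph $G_{\rm B}^{(n)}$ of [1], two source sequences are adjacent if, for some $i$, they agree in $S_i^n$ and differ in $f_i^n$. The sequences consistent with a value of an admissible $W$ form an independent set. Conversely, a random independent set containing $Z^n$ is admissible. Hence $R_1$ is the side-information-assisted graph entropy of [1], and [1, Corollary 1] states that $R^*\le R_1$. The single-letter gap is

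$$
\Delta=R_1-R_{\rm g}.
$$

**Lemma 1.** $R^*=\inf_n R_n$.

*Proof of Lemma 1.* Applying [1, Corollary 1] to the source $Z^n$ gives $R^*\le R_n$. For the other direction we repair errors as in [4, Theorem 1]. Given a code with error probability $\epsilon_n$, let $E$ equal $Z^n$ if an error occurs and be blank otherwise. Then $H(E)\le 1+\epsilon_n n\log|\mathcal Z|=o(n)$, and $(M_n,E)$ is admissible. Thus $nR_n\le H(M_n)+o(n)$. ∎

**Two users.** Write $T_1=U=(X,A)$ and $T_2=V=(Y,B)$, so that $X,Y$ are the side information and $A,B$ are the demands. Other parts of the source do not affect $R_n$, so we take $Z=(U,V)$. Tables are denoted $\alpha:\mathcal X\to\mathcal A$ and $\beta:\mathcal Y\to\mathcal B$. The *side-information graph* is the bipartite graph whose edges are the pairs $(x,y)$ of positive probability.

The two orderings give $R_{\rm g}=\max(\gamma_1,\gamma_2)$, where

$$
\begin{aligned}
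\gamma_1&=H(Z\mid X)-H(Y\mid U)=H(A,B\mid X,Y)+I(A;Y\mid X),\\
\gamma_2&=H(Z\mid Y)-H(X\mid V)=H(A,B\mid X,Y)+I(B;X\mid Y).
\end{aligned}
$$

**Definition 2 (Balance and leakage).** The instance is *balanced* if $\gamma_1=\gamma_2$. The *leakages* of $W$ are

$$
\ell_1(W)=\tfrac1n I(W;Y^n\mid U^n),\qquad \ell_2(W)=\tfrac1n I(W;X^n\mid V^n).
$$

Let $\Lambda_n$ be the minimum of $\max(\ell_1,\ell_2)$ over admissible $W$, and let $\Lambda=\inf_n\Lambda_n$. The instance is *privately solvable* if some sequence of codes, of any rate and possibly with randomized encoders, has vanishing error probability and $\ell_1(M_n),\ell_2(M_n)\to0$.

For admissible $W$ we have $H(Z^n\mid X^n,W)=H(Y^n\mid X^n,W)=H(Y^n\mid U^n,W)$, and similarly for user 2. Therefore

$$
\begin{aligned}
\tfrac1n I(W;Z^n\mid X^n)&=H(Z\mid X)-\tfrac1nH(Y^n\mid X^n,W)=\gamma_1+\ell_1(W),\\
\tfrac1n I(W;Z^n\mid Y^n)&=H(Z\mid Y)-\tfrac1nH(X^n\mid Y^n,W)=\gamma_2+\ell_2(W).
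\end{aligned}\tag{1}
$$

## III. Achievability

We first show that a coding gain exists whenever the genie-aided bound leaves room for one. The proof places different dependencies in different coordinates. This device was suggested by the failure of tensor products of processes that lack a fixed causal order [11].

**Theorem 1.** For every $K$, every source, and all demands, $R^*=R_{\rm sep}$ if and only if $R_{\rm g}=R_{\rm sep}$.

*Proof of Theorem 1.* We must show that $R_{\rm g}<R_{\rm sep}$ implies $R^*<R_{\rm sep}$.

There is a nonempty $\mathcal J\subseteq[K]$ with $I(f_i;T_{\mathcal J\setminus\{i\}}\mid S_i)>0$ for every $i\in\mathcal J$. Otherwise we could repeatedly place last a user for which this quantity vanishes, and obtain an ordering of value $R_{\rm sep}$.

For each $i\in\mathcal J$, choose functions $\phi_{ij}(T_j)$, $j\in\mathcal J$, with

$$
\mathbb E[\phi_{ii}(T_i)\mid S_i]=0,\qquad \mathbb E\prod_{j\in\mathcal J}\phi_{ij}(T_j)\ne0.
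$$

One may take $\phi_{ii}=\mathbf 1\{S_i=s\}\big(\mathbf 1\{f_i=a\}-P(a\mid s)\big)$ and indicators for the other functions, at values that witness the conditional dependence.

Use blocklength $n=|\mathcal J|$ and index the coordinates by $\mathcal J$. Put $\psi_j(T_j^n)=\prod_{i\in\mathcal J}\phi_{ij}(T_{j,i})$, where $T_{j,i}$ is coordinate $i$ of $T_j^n$. Independence of the coordinates gives

$$
\mathbb E[\psi_j\mid S_j^n]=0\quad(j\in\mathcal J),\qquad \mathbb E\prod_{j\in\mathcal J}\psi_j\neq0.
$$

For each $i\in[K]$, form a random table $\alpha_i$ on the support of $S_i^n$. Set $\alpha_i(S_i^n)=f_i^n$, and draw every other entry $\alpha_i(s)$ independently from the law of $f_i^n$ given $S_i^n=s$. Then $W=(\alpha_1,\dots,\alpha_K)$ is admissible. The entries of one table are unconditionally independent, so $I(\alpha_i;Z^n)=nH(f_i\mid S_i)$. Since the tables are independent given $Z^n$,

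$$
nR^*\le I(W;Z^n)=nR_{\rm sep}-\Big[\sum_i H(\alpha_i)-H(W)\Big].
$$

It remains to show that the tables are dependent. Let $\Psi_j=\sum_s\psi_j(s,\alpha_j(s))$, a function of $\alpha_j$. Then $\mathbb E[\Psi_j\mid Z^n]=\psi_j(T_j^n)$. Hence every $\Psi_j$ has mean zero, whereas $\mathbb E\prod_{j\in\mathcal J}\Psi_j=\mathbb E\prod_{j\in\mathcal J}\psi_j\ne0$. ∎

We now turn to two users. Consider the following linear system in unknowns $q(\alpha,\beta,x,y)\ge0$:

$$
\begin{aligned}
\sum_{\alpha(x)=a,\ \beta(y)=b}q(\alpha,\beta,x,y)&=P(x,a,y,b),\\
q(\alpha,\beta,x,y)&=P_{Y|U}\big(y\mid x,\alpha(x)\big)\sum_{y'}q(\alpha,\beta,x,y'),\\
q(\alpha,\beta,x,y)&=P_{X|V}\big(x\mid y,\beta(y)\big)\sum_{x'}q(\alpha,\beta,x',y).
\end{aligned}\tag{2}
$$

Probabilities conditioned on null events may be set to zero.

**Proposition 1.** System (2) is feasible if and only if $\Lambda_1=0$. In that case $R^*=R_1=R_{\rm g}$.

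*Proof of Proposition 1.* The first line of (2) says that $q$ is the joint law of $(X,Y)$ and an admissible table pair $W=(\alpha,\beta)$. The other two lines say that $\ell_1(W)=\ell_2(W)=0$. The last claim follows from (1). ∎

The next construction glues distributions along a tree, in the spirit of Vorob'ev [12].

**Proposition 2.** If the side-information graph is a forest, then $\Lambda_1=0$ for all demands.

*Proof of Proposition 2.* Label the ends of the realized edge $(X,Y)$ by $A$ and $B$, and move outward from this edge. Suppose that an edge $(x,y)$ is reached through $x$, which has label $a$. If $P(x,a,y)>0$, draw the label of $y$ from $P(b\mid x,a,y)$. Otherwise leave $y$ and everything beyond it unlabeled. Edges reached through $y$ are treated symmetrically. The resulting partial labeling $W$ is admissible.

Fix a possible labeling $w$ and a labeled vertex $x$, and put $u=(x,w(x))$. The labeled neighbors of $x$ are exactly those $y$ with $P(u,y)>0$. Orient the labeled subtree away from $x$. Let $\kappa(w,x)$ be the product, over its edges, of the conditional probability of the far label given the edge and the near label. The stopping rule depends only on the labels, so

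$$
\Pr[U=u,\,Y=y,\,W=w]=P(u,y)\,\kappa(w,x)\qquad\text{for every }y.
$$

Thus $\ell_1(W)=0$, and by symmetry $\ell_2(W)=0$. ∎

## IV. Converse Bounds

### A. The Regularized Clique Entropy

The clique entropy $H_\omega(G_{\rm B}^{(n)},Z^n)$ is the maximum of $H(Z^n\mid\Omega)$ over random cliques $\Omega$ containing $Z^n$ [13]. Its regularization is a lower bound on $R^*$ [1, Theorem 5 and Lemma 1]. We show that it never improves on the genie-aided bound.

**Theorem 2.** For every $K$, every source, and all demands,

$$
\lim_{n\to\infty}\frac1nH_\omega\big(G_{\rm B}^{(n)},Z^n\big)=R_{\rm g}.
$$

*Proof of Theorem 2.* Number the users in an optimal order. Generate the source in the stages $S_1^n,f_1^n,\dots,S_K^n,f_K^n,Z^n$, each as a function of the earlier stages and a fresh independent seed. Let $\Xi$ collect the seeds of all stages other than the $f_i^n$.

Two distinct sequences consistent with $\Xi$ first differ at some stage $f_i^n$. They agree in $S_i^n$, so they are adjacent. The consistent sequences therefore form a clique $\Omega$, and

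$$
H(Z^n\mid\Omega)\ge H(Z^n\mid\Xi)=nR_{\rm g}.
$$

For the upper bound, define $g([K])=0$ and

$$
g(\mathcal J)=\max_{i\notin\mathcal J}\big[H(f_i\mid S_i,T_{\mathcal J})+g(\mathcal J\cup\{i\})\big],
$$

so that $g(\emptyset)=R_{\rm g}$. Fix $\delta>0$. Call a sequence typical if, for all $\mathcal J$ and $i\notin\mathcal J$,

$$
P(f_i^n\mid S_i^n,T_{\mathcal J}^n)\ge2^{-n(H(f_i\mid S_i,T_{\mathcal J})+\delta)}.
$$

We claim that a clique of typical sequences on which $T_{\mathcal J}^n$ is constant has at most $k!\,2^{n(g(\mathcal J)+k\delta)}$ elements, where $k=K-|\mathcal J|$. This is clear for $k=0$. For $k>0$, fix one element of the clique. Users in $\mathcal J$ witness no edge of the clique, so every element agrees with the fixed one in $S_i^n$ for some $i\notin\mathcal J$. For each of these $k$ choices of $i$, typicality allows at most $2^{n(H(f_i\mid S_i,T_{\mathcal J})+\delta)}$ values of $f_i^n$. Each value gives a clique on which $T^n_{\mathcal J\cup\{i\}}$ is constant, and the claim follows by induction.

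Taking $\mathcal J=\emptyset$, every random clique containing $Z^n$ satisfies

$$
H(Z^n\mid\Omega)\le1+\log K!+n(R_{\rm g}+K\delta)+n\Pr[Z^n\text{ is not typical}]\log|\mathcal Z|.
$$

Let $n\to\infty$ and then $\delta\to0$. ∎

### B. Simulating a Block Decoder by Single-Letter Tables

A different argument is needed to go beyond $R_{\rm g}$. We first show that if the pairs $(X_t,Y_t)$ are nearly independent, then on an average coordinate any two block decoders behave like randomly chosen tables.

This is a form of parallel repetition [9], [10]. We need it uniformly over different and unknown coordinate distributions, so we prove it directly. The use of an operator norm, one factor at a time, follows Dinur and Steurer [14]. A row-exchange argument takes the place of their assumption that the game is a projection game.

An *array* is a nonnegative function $L(x,a,y,b)$ on a product of four finite sets. Tables $\alpha,\beta$ define a *section*, the matrix with entries $L(x,\alpha(x),y,\beta(y))$. Let $\|L\|$ be the largest spectral norm of a section. The tensor product of two arrays pairs their arguments and multiplies their values. In a section of a product, each output of a table may depend on both of its inputs.

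Fix a law $\mu$ on $\mathcal X\times\mathcal Y$ and $\theta\in(0,1]$. Call $(x,y)$ *heavy* if $\mu(x,y)\ge\theta$. The heavy pairs are the edges of a bipartite graph, and we call the edge sets of its components *clusters*. A *test* for $(\mu,\theta)$ is a function $\Phi(x,a,y,b)\in[-1,1]$ that vanishes unless $(x,y)$ is heavy and satisfies

$$
\sum_{(x,y)\in\mathcal C}\mu(x,y)\,\Phi\big(x,\alpha(x),y,\beta(y)\big)\le0\tag{3}
$$

for every cluster $\mathcal C$ and all tables $\alpha,\beta$.

**Lemma 2.** Let $\Phi$ be a test for $(\mu,\theta)$, let $0\le\eta\le1$, and put

$$
F(x,a,y,b)=\frac{\mu(x,y)}{\sqrt{\mu(x)\mu(y)}}\big(1+\eta\Phi(x,a,y,b)\big),
$$

with $0/0=0$. Then every array $L$ satisfies

$$
\|F\otimes L\|\le(1+C\eta^2/\theta^2)\,\|L\|,
$$

where $C$ depends only on the alphabets of $F$.

*Proof of Lemma 2.* We may assume $\|L\|=1$ and discard symbols of zero marginal probability. Fix a section of $F\otimes L$, with rows $(x,\xi)$ and columns $(y,\zeta)$. Write its nonnegative unit top singular vectors as $\sqrt{\mu(x)}\,r_x(\xi)$ and $\sqrt{\mu(y)}\,c_y(\zeta)$.

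Fixing $(x,y)$ gives a section $L_{xy}$ of $L$, whose row table depends only on $x$ and whose column table depends only on $y$. Fixing $\xi$ or $\zeta$ gives a table $\alpha_\xi$ or $\beta_\zeta$ for $F$. Define the nonnegative measure

$$
\nu_{xy}(\xi,\zeta)=r_x(\xi)\,L_{xy}(\xi,\zeta)\,c_y(\zeta).
$$

For a matrix $N$ of norm at most one, put

$$
d(r,N,c)=\|r\|^2+\|c\|^2-2r^\top Nc\ \ge\ \|c-N^\top r\|^2.\tag{4}
$$

Let $d_{xy}=d(r_x,L_{xy},c_y)$ and $\sigma=\frac12\sum_{x,y}\mu(x,y)d_{xy}$. The norm of the chosen section equals

$$
1-\sigma+\eta\sum_{x,y}\mu(x,y)\sum_{\xi,\zeta}\nu_{xy}(\xi,\zeta)\,\Phi\big(x,\alpha_\xi(x),y,\beta_\zeta(y)\big).\tag{5}
$$

*Exchanging rows.* Take distinct heavy pairs $(x,y)$ and $(x',y)$, and a set $\mathcal R$ of indices $\xi$. Form $(r',L')$ by taking the rows in $\mathcal R$ from $(r_{x'},L_{x'y})$ and the other rows from $(r_x,L_{xy})$. Form $(r'',L'')$ by the opposite choice. The column table is the same throughout, so $L'$ and $L''$ are sections of $L$ and have norm at most one. Moreover,

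$$
d(r',L',c_y)+d(r'',L'',c_y)=d_{xy}+d_{x'y}\le2\sigma/\theta.
$$

By (4), both $L'^\top r'$ and $L_{xy}^\top r_x$ are within $\sqrt{2\sigma/\theta}$ of $c_y$. Take the inner product of their difference with the restriction of $c_y$ to a set $\mathcal R'$ of indices $\zeta$. Since $\|c_y\|\le\theta^{-1/2}$, we obtain

$$
\big|\nu_{x'y}(\mathcal R\times\mathcal R')-\nu_{xy}(\mathcal R\times\mathcal R')\big|\le\sqrt{8\sigma}/\theta.\tag{6}
$$

Exchanging columns gives the same bound for heavy pairs that share $x$.

*Using the test.* Apply (6) to the rectangles $\{\xi:\alpha_\xi=\alpha\}\times\{\zeta:\beta_\zeta=\beta\}$, along paths within a cluster. It follows that the double sum in (5) changes by at most $C\sqrt\sigma/\theta$ if, in each cluster, we replace all the measures $\nu_{xy}$ by a single one of them. After this replacement the double sum is nonpositive by (3). Hence (5) is at most

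$$
1-\sigma+C\eta\sqrt\sigma/\theta\le1+C^2\eta^2/(4\theta^2).\qquad∎
$$

**Lemma 3.** Let $(X^m,Y^m)$ have any joint law. Let $A^m$ be a function of $X^m$ and $B^m$ a function of $Y^m$. Suppose that $\tau>0$ and

$$
\sum_{t=1}^mH(X_t,Y_t)-H(X^m,Y^m)\le m\tau.
$$

Then each $(X_t,A_t,Y_t,B_t)$ can be coupled with a table pair $(\alpha_t,\beta_t)$ that is independent of $(X_t,Y_t)$, so that

$$
\frac1m\sum_{t=1}^m\Pr\big[(A_t,B_t)\ne(\alpha_t(X_t),\beta_t(Y_t))\big]\le C\tau^{1/4}.
$$

*Proof of Lemma 3.* We may assume $\tau\le1$. Set $\theta=\tau^{1/4}$ and $\eta=\tau^{3/4}/2$. Let $Q_t$ be the law of $(X_t,A_t,Y_t,B_t)$ and $\mu_t$ the law of $(X_t,Y_t)$. For a law $\pi$ on table pairs, let $Q_t^\pi$ be the law of $(X,\alpha(X),Y,\beta(Y))$ under $\mu_t\otimes\pi$.

For a cluster $\mathcal C$ of $\mu_t$, let $\delta_{t,\mathcal C}$ be the minimum over $\pi$ of the $\ell^1$ distance between $Q_t$ and $Q_t^\pi$ restricted to $(x,y)\in\mathcal C$. By the minimax theorem, there is a function $\Psi$ supported over $\mathcal C$, with $|\Psi|\le1$, such that

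$$
\mathbb E_{Q_t}\Psi-v=\delta_{t,\mathcal C},\qquad v=\max_\pi\mathbb E_{Q_t^\pi}\Psi.
$$

Here $|v|\le\mu_t(\mathcal C)$. Define $\Phi_t=\frac12\big(\Psi-v/\mu_t(\mathcal C)\big)$ over each cluster, and $\Phi_t=0$ elsewhere. Then $\Phi_t$ is a test, and $\sum_{\mathcal C}\delta_{t,\mathcal C}=2\,\mathbb E_{Q_t}\Phi_t$.

Distinct clusters share no vertex, so the minimizing laws combine into one law $\pi_t$ with

$$
\tfrac12\|Q_t-Q_t^{\pi_t}\|_1\le\mathbb E_{Q_t}\Phi_t+\theta|\mathcal X||\mathcal Y|.\tag{7}
$$

Let $F_t$ be the array built from $\mu_t$ and $\Phi_t$ in Lemma 2. Extend the two decoding functions arbitrarily to all sequences. They define a section of $F_1\otimes\dots\otimes F_m$. Evaluate it on the unit vectors $\prod_t\sqrt{\mu_t(x_t)}$ and $\prod_t\sqrt{\mu_t(y_t)}$, and apply Lemma 2 repeatedly. This gives

$$
\mathbb E_{\mu_1\otimes\dots\otimes\mu_m}\prod_t(1+\eta\Phi_t)\le\exp(Cm\eta^2/\theta^2).
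$$

The hypothesis says that the actual law of $(X^m,Y^m)$ has divergence at most $m\tau$ from $\bigotimes_t\mu_t$. Changing measure and using Jensen's inequality,

$$
\sum_t\mathbb E_{Q_t}\ln(1+\eta\Phi_t)\le m\tau+Cm\eta^2/\theta^2.
$$

Since $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$,

$$
\frac1m\sum_t\mathbb E_{Q_t}\Phi_t\le\frac\tau\eta+\eta+\frac{C\eta}{\theta^2}\le C\tau^{1/4}.
$$

The laws $Q_t$ and $Q_t^{\pi_t}$ have the same $(x,y)$-marginal. Couple them maximally given $(x,y)$, and use (7). ∎

### C. A Single-Letter Converse for Leakage

Given the message, the side information need not be close to independent across coordinates, even if the leakage is zero. We restore near independence by revealing it on many coordinates. This is the pinning idea of [15], [16]. Here we need the entire unrevealed block to be nearly independent.

**Theorem 3.** For every two-user instance with $\Lambda_1>0$,

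$$
\Lambda\ge\exp\big(-C\Lambda_1^{-5}\big).
$$

In particular, $\Lambda=0$ if and only if $\Lambda_1=0$.

*Proof of Theorem 3.* We may assume $\Lambda<1$. Fix $\epsilon\in(\Lambda,1)$ and put $\lambda=\ln(1/\epsilon)$. Choose an admissible $W$ with both leakages at most $\epsilon$. By taking independent copies, we may make its blocklength $n$ as large as needed.

We also apply a uniformly random permutation to the source coordinates before generating $W$, and include the permutation in $W$. This preserves the leakages and makes the conditional entropies below symmetric in the coordinates.

*Step 1: Choosing the unrevealed block.* Write $D_t=(X_t,Y_t)$, and define

$$
W_m=(W,D_{m+1},\dots,D_n),\qquad e_m=H(D^m\mid W_m).
$$

By the chain rule and symmetry, $H(D_t\mid W_m)=e_m-e_{m-1}$ for every $t\le m$. Hence, for $m\ge2$,

$$
\tau_m:=\frac1m\Big[\sum_{t\le m}H(D_t\mid W_m)-e_m\Big]=(m-1)\Big(\frac{e_m}m-\frac{e_{m-1}}{m-1}\Big).
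$$

Let $k=\lceil\sqrt\epsilon\,n\rceil$. Then, for large $n$,

$$
\sum_{m=k+1}^n\frac{\tau_m}{m-1}\le\log(|\mathcal X||\mathcal Y|),
\qquad
\sum_{m=k+1}^n\frac1{m-1}\ge\ln\frac nk\ge\frac\lambda3.
$$

We can therefore fix $m>\sqrt\epsilon\,n$ with $\tau_m\le C/\lambda$.

*Step 2: The remaining uncertainty.* Let $J$ be independent and uniform on $[m]$, and put $W'=(W_m,J)$. Then $Z_J\sim P$, and

$$
H(Y_J\mid X_J,W')\ge\frac1mH\big(Y^m\mid W,U^n,Y_{m+1}^n\big)\ge H(Y\mid U)-\sqrt\epsilon.\tag{8}
$$

The second inequality uses $I(W;Y^m\mid U^n,Y_{m+1}^n)\le I(W;Y^n\mid U^n)\le n\epsilon$.

*Step 3: Replacing the decoders by tables.* Given $W_m=w$, the sequence $A^m$ is a function of $X^m$, and $B^m$ is a function of $Y^m$. Let $\tau(w)$ be the quantity defining $\tau_m$, computed under this conditional law, so that its mean is $\tau_m$. Apply Lemma 3 for each $w$, with $\tau=\tau(w)+1/\lambda$.

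We obtain a table pair $(\alpha,\beta)$ that is independent of $D_J$ given $W'$. By Jensen's inequality,

$$
\delta:=\Pr\big[(A_J,B_J)\ne(\alpha(X_J),\beta(Y_J))\big]\le C\lambda^{-1/4}.
$$

*Step 4: Repairing the errors.* Let $E$ equal $Z_J$ when the tables give a wrong value, and be blank otherwise. Then

$$
H(E)\le h(\delta)+\delta\log|\mathcal Z|\le C\delta^{4/5}\le C\lambda^{-1/5}.
$$

The variable $W''=(W',\alpha,\beta,E)$ is admissible for the single letter $Z_J$. Moreover,

$$
H(Y_J\mid U_J,W'')=H(Y_J\mid X_J,W'')\ge H(Y_J\mid X_J,W')-H(E).
$$

Together with (8), this gives $\ell_1(W'')\le\sqrt\epsilon+C\lambda^{-1/5}\le C\lambda^{-1/5}$. The same argument bounds $\ell_2(W'')$ for the same $W''$.

Thus $\Lambda_1\le C\lambda^{-1/5}$, that is, $\epsilon\ge\exp(-C\Lambda_1^{-5})$. Let $\epsilon\downarrow\Lambda$. ∎

## V. The Gap between the Optimal Rate and the Genie-Aided Bound

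We can now state the main result.

**Theorem 4.** For a two-user instance, consider the following statements.

1. The linear system (2) is feasible.
2. The instance is privately solvable.
3. $\Delta=0$.
4. $R^*=R_{\rm g}$.

For every instance, $1\Leftrightarrow2\Rightarrow3\Rightarrow4$. For a balanced instance all four statements are equivalent, and if they fail, then

$$
\exp\big(-C\Delta^{-5}\big)\le R^*-R_{\rm g}\le\Delta.
$$

*Proof of Theorem 4.* Proposition 1 gives $1\Rightarrow3$, and $3\Rightarrow4$ is immediate. If (2) is feasible, sending the random table pair for each letter has zero error and zero leakage, so $1\Rightarrow2$.

If the instance is privately solvable, append to each message the variable $E$ from Lemma 1. The result is admissible, and its leakages increase by at most $H(E)/n=o(1)$. Thus $\Lambda=0$. Theorem 3 and Proposition 1 now give statement 1.

In the balanced case, (1) and Lemma 1 give $\Delta=\Lambda_1$ and $R^*-R_{\rm g}=\Lambda$. The remaining claims follow from Theorem 3. ∎

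For balanced instances with rational probabilities, tightness is therefore decidable by linear programming. In the following special case, the criterion is the existence of a local hidden-variable model.

**Corollary 1.** Suppose that $I(A;Y\mid X)=I(B;X\mid Y)=0$. Then $R^*=R_{\rm g}$ if and only if some random table pair $(\alpha,\beta)$, independent of $(X,Y)$, satisfies $(X,\alpha(X),Y,\beta(Y))\sim P$.

*Proof of Corollary 1.* The instance is balanced. Such a table pair has zero leakage, because $H(Y\mid U,\alpha,\beta)=H(Y\mid X)=H(Y\mid U)$, and similarly for user 2.

Conversely, tightness gives an admissible table pair $W$ with zero leakage. Then $P(y\mid x,w)=P(y\mid x)$ and $P(x\mid y,w)=P(x\mid y)$, so

$$
P(w\mid x,y)=P(w\mid x)=P(w\mid y)
$$

on the support of $(X,Y)$. The conditional law of $W$ is thus constant on each component of the side-information graph. Draw one table pair from each of these laws and combine their restrictions to the components. ∎

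The next result needs no balance assumption. Here "all demands" means all finite random variables jointly distributed with the given side information. They may involve datasets held only by the sender.

**Theorem 5.**

(a) Fix the law of $(X,Y)$. The two-user genie-aided bound is tight for all demands if and only if the side-information graph is a forest.

(b) Fix datasets that each take at least two values and have a strictly positive joint law. Suppose that each of $K$ users holds a subset of them. The genie-aided bound is tight for all demands if and only if these subsets form a chain under inclusion.

*Proof of Theorem 5.* (a) Sufficiency follows from Propositions 1 and 2. For necessity, let $e$ be an edge on a cycle. Take a uniform bit $A$ independent of $(X,Y)$, and put

$$
B=A\oplus\mathbf 1\{(X,Y)=e\}.
$$

Corollary 1 applies. Tightness would give tables with $\alpha(x)\oplus\beta(y)=\mathbf 1\{(x,y)=e\}$ on every edge. Summing around the cycle gives $0=1$.

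(b) Sufficiency is the classical scheme for degraded side information [17]. Order the users by increasing side information, and send $f_i^n$ by Slepian–Wolf coding at rate $H(f_i\mid S_i,f_1,\dots,f_{i-1})$. User $i$ decodes the first $i$ layers, and the total rate is the genie value of this ordering.

If two subsets are incomparable, the side-information graph of those two users contains a four-cycle. Give them the demands from (a), and give all other users constant demands. Both $R^*$ and $R_{\rm g}$ then equal their two-user values. ∎

## VI. Examples of Two-User Computation Broadcast

The first example lies outside both extreme cases described in Section I-A.

**Example 1 (Noisy exchange).** Let $X,Y$ be independent uniform bits, and put

$$
A=Y\oplus N_1,\qquad B=X\oplus N_2.
$$

The pair $(N_1,N_2)$ is independent of $(X,Y)$, and both of its marginals are $\mathrm{Bern}(p)$ with $0<p<\frac12$. The instance is balanced, with $R_{\rm g}=1-h(p)+H(N_1,N_2)$. We claim that

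$$
R^*=R_{\rm g}\iff\operatorname{Cov}(N_1,N_2)\ge0.
$$

Suppose that $W=(\alpha,\beta)$ has zero leakage. Given $W$, the law of $(X,Y)$ has full support. Computing its odds ratio from the rows and from the columns gives $\alpha(1)-\alpha(0)=\beta(1)-\beta(0)$. If both tables are constant, the noises are conditionally independent. Otherwise the tables are the same bijection, and $N_1=N_2$. Each noise remains $\mathrm{Bern}(p)$ given $W$, so averaging gives $\Pr[N_1=N_2=1]\ge p^2$.

Conversely, a noise law with nonnegative covariance is a mixture of the independent and the identical couplings. Let $W$ name the component, together with $(A,B)$ in the first case and $A\oplus X=B\oplus Y$ in the second. This $W$ is admissible and has zero leakage. Theorem 4 proves the claim.

**Example 2 (Matching problems).** In the matching problems of [4], the variables $X,Y,A$ are independent and uniform, and $B=\pi_{XY}(A)$ for permutations $\pi_{xy}$. The genie-aided bound is tight exactly when

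$$
\pi_{xy}=\sigma_y\circ\rho_x
$$

for some permutations $\rho_x$ and $\sigma_y$.

Given such a factorization, it suffices to send $\rho_X(A)$. Conversely, assume tightness, fix $x_0$, and put $\sigma_y=\pi_{x_0y}$. By Corollary 1, for every value $c$ there are tables with $\alpha(x_0)=c$ and $\beta(y)=\pi_{xy}(\alpha(x))$ for all $x,y$. Hence $\pi_{xy}^{-1}(\sigma_y(c))=\alpha(x)$ does not depend on $y$, which gives the factorization.

**Example 3 (Balance cannot be dropped).** Let $X_1,X_2$ be uniform bits with $\Pr[X_1=X_2]=(1+\rho)/2$, where $0<\rho<1$. Put $Y_1=X_2\oplus N_1$ and $Y_2=X_1\oplus N_2$. The noises $N_1\sim\mathrm{Bern}(1/3)$ and $N_2\sim\mathrm{Bern}(1/4)$ are independent of each other and of $(X_1,X_2)$. Set

$$
\kappa=H(Y_1,Y_2)-H(X_1,X_2)>0,\qquad p=1/(2+\kappa).
$$

Both users observe an independent switch $\Theta$, which selects their remaining side information and their demands.

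| $\Theta$ | Probability | User 1 knows | User 1 wants | User 2 knows | User 2 wants |
|---|---|---|---|---|---|
| 0 | $\kappa p$ | nothing | $X_1$ | $X_1$ | nothing |
| 1 | $p$ | $X_1$ | $X_2$ | $Y_1$ | $Y_2$ |
| 2 | $p$ | $X_2$ | $X_1$ | $Y_2$ | $Y_1$ |

**Proposition 3.** For all sufficiently small $\rho>0$, the instance in Example 3 satisfies $R^*=R_{\rm g}<R_1$.

*Proof of Proposition 3.* Since $H(Y)-H(X)=\kappa p$, we have

$$
\gamma_1=H(Z\mid X)-pH(Y_1,Y_2\mid X_1,X_2)=H(Z\mid Y)-pH(X_1,X_2\mid Y_1,Y_2).\tag{9}
$$

*Block coding attains the bound.* We pair coordinates, as in Feige's counterexample to perfect parallel repetition [18]. Choose uniformly a maximum matching between positions with $\Theta=1$ and positions with $\Theta=2$ that carry the same quadruple $(X_1,X_2,Y_1,Y_2)$. Let $W$ list $\Theta^n$, the matching, the type of the matched quadruples, and $Z_t$ at all unmatched positions. In a matched pair each user sees both of its demands, so $W$ is admissible.

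Given $W$, the sequence of matched quadruples is uniform on its type class. In probability, the number of pairs divided by $n$ tends to $p$, and the type tends to the law of the quadruple. Counting type classes gives

$$
\begin{aligned}
\tfrac1nH(Y^n\mid X^n,W)&\to pH(Y_1,Y_2\mid X_1,X_2),\\
\tfrac1nH(X^n\mid Y^n,W)&\to pH(X_1,X_2\mid Y_1,Y_2).
\end{aligned}
$$

By (1), (9), and Lemma 1, $R^*\le\gamma_1$. Hence $R^*=R_{\rm g}=\gamma_1$.

*The single-letter scheme does not.* If $R_1=\gamma_1$, then (1) and (9) give an admissible $W$ with

$$
\ell_1(W)=0,\qquad H(X\mid Y,W)\ge pH(X_1,X_2\mid Y_1,Y_2).\tag{10}
$$

Let $Q$ be the conditional law given $\Theta=1$ and $W=w$. Under $Q$ we have $X_2=\alpha(X_1)$ and $Y_2=\beta(Y_1)$. Since $\ell_1(W)=0$, the noise $N_1$ is still $\mathrm{Bern}(1/3)$ and independent of $X_1$. We claim that, for small $\rho$, every law of this form satisfies

$$
H_Q(X_1\mid Y_1)\le\mathbb E_Q\big[-\log P(X_1\mid X_2,Y_2)\big].\tag{11}
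$$

If $\alpha$ is constant, then $(X_2,Y_2)$ is a function of $Y_1$, and (11) is Gibbs' inequality.

Suppose that $\alpha$ is a bijection. At $\rho=0$, the right side of (11) minus the left side equals

$$
\mathbb E_Q\,D_{\rm KL}\big(Q_{X_1|Y_1}\,\big\|\,P_{X_1|Y_2=\beta(Y_1)}\big).
$$

This is positive if $Q_{X_1}$ is a point mass. Otherwise the posterior odds under $Q$ at the two values of $Y_1$ have ratio $4^{\pm1}$. For the comparison laws the ratio is $1$ or $9^{\pm1}$, so the divergence is again positive. By continuity it has a positive minimum over $Q_{X_1}$ and the finitely many tables. Thus (11) persists for small $\rho$.

The case $\Theta=2$ is the same, with $4$ and $9$ interchanged. Averaging over $w$ and $\Theta$ gives

$$
\begin{aligned}
H(X\mid Y,W)&\le p\big[H(X_1\mid X_2,Y_2)+H(X_2\mid X_1,Y_1)\big]\\
&=p\big[H(X_1,X_2\mid Y_1,Y_2)-I(X_1;X_2\mid Y_1,Y_2)\big].
\end{aligned}
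$$

The last mutual information is positive because $\rho>0$. This contradicts (10). ∎

## VII. Conclusion

For balanced two-user computation broadcast, a finite linear system decides whether the genie-aided bound is the optimal rate. The same system decides private solvability for every two-user instance. For any number of users, the bound equals the regularized clique entropy and determines whether joint coding can improve on separate transmission.

We have not characterized tightness for a general unbalanced instance, where Example 3 shows that the single-letter gap does not decide it. Nor have we characterized it for a general instance with three or more users. It also remains open whether the lower bound in Theorem 4 can be made polynomial in $\Delta$.
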